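# Tight Bounds for Learning Switched Linear Dynamics with a Tolerance Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of fitting $m$ linear modes in dimension $n$ to $N$ noisy observations, with a gap between the error that is accepted and the error that is ruled out. Berger et al. (NeurIPS 2022) solve it in time $N\Delta^{O(mn^3\log m)}$, where $\Delta$ measures the range of the matrix entries in units of the gap. We give a deterministic algorithm with running time
$$O(Nn\log\Delta)+\Delta^{O(mn\nu)},\qquad \nu=\min\{n,\ (1+n\kappa^2)\log m\},$$
where $\kappa$ is the ratio of the noise level to the gap. The exponent is at most quadratic in the dimension, and it is linear when $\kappa\le n^{-1/2}$, although each mode has $n^2$ unknown entries. We also prove lower bounds under the Exponential Time Hypothesis. The worst-case bound $\Delta^{O(mn^2)}$ is optimal up to the constant in the exponent. For fixed $m$, polynomially bounded $N$ and $\Delta$, and $\kappa\le n^{-\theta}$ with rational $0<\theta<1/2$, the complexity of the problem is $2^{\Theta(n^{2-2\theta})}$.

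## 1 Introduction

A switched linear system updates its state by one of $m$ matrices, and the observer does not see which one. Identifying the system means finding $A_1,\dots,A_m\in\mathbb R^{n\times n}$ such that each observed transition $(\mathbf x_i,\mathbf x_i')$ has $\mathbf x_i'\approx A_j\mathbf x_i$ for some $j$. Berger, Narasimhamurthy, Watanabe, Lahijanian and Sankaranarayanan [5] relaxed this NP-hard problem using two tolerances $\epsilon_1<\epsilon_2$. An algorithm must either fit the data within $\epsilon_2$ or rule out a fit within $\epsilon_1$. Their algorithm is linear in $N$, with an exponent that is cubic in $n$.

Our key observation is that one data point constrains all $n$ rows of a matrix in the same direction. The cutting-plane analysis of [5] credits each step of the search to a single row. We instead maintain one quadratic form shared by all the rows of a mode. An error in any row then makes progress on every row, at a rate set by the noise-to-gap ratio $\kappa$. For fixed $m$, the bounds compare as follows.

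| Method | Running time |
|---|---|
| Cutting-plane tree [5] | $N\cdot\Delta^{O(n^3)}$ |
| Grid search (folklore) | $N\cdot\Delta^{O(n^2)}$ |
| Theorem 1 | $O(Nn\log\Delta)+\Delta^{O(n+n^2\min\{1,\kappa^2\})}$ |
| Theorem 2 | $N^{O(n)}(1+\kappa^2)^{O(n^2)}$ |

Two reductions show that the dependence on $\kappa$ belongs to the problem itself (Theorem 3). At low noise, the modes can encode a Boolean formula with about $mn^2\kappa^2$ clauses. At high noise, they can encode a graph with about $mn^2\log\kappa$ vertices. In particular, under the Exponential Time Hypothesis, no algorithm improves on the order of the grid-search exponent without a restriction on the instances.

### 1.1 Related Work

The gap formulation, and the tree search that assigns an unexplained point to each mode in turn, are due to [5]. Berger et al. [4] later studied flagged and guarded linear systems, which are different model classes. The same branching pattern appears in clustering, in the work of Bădoiu et al. [3] and Abbasi et al. [1].

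For scalar outputs, Lauer [14] proves NP-hardness and gives an exact algorithm that enumerates $O(N^{2nm(m-1)})$ labelings of data in general position. He also mentions grid search. Grid search already has a quadratic exponent on the gap problem, and we claim no novelty for that fact. Our low-noise reduction borrows Lauer's device of forcing two modes to hold complementary bits. It combines this with the polynomial set systems of Nisan and Wigderson [15]. Parameterized lower bounds for related geometric problems appear in [6, 11], and coresets for projective clustering appear in [9, 16]. These works concern different objectives.

Our update belongs to the family of bounding-ellipsoid recursions from set-membership identification [8, 10]. Sharing a Gram matrix among outputs is standard in least squares, and comparing its determinant with its trace is standard in online regression [2]. Section 3.3 uses a determinant-maximizing subset, as in work on volumetric spanners [7]. Our contribution is the noise-dependent complexity bound obtained with these tools, together with the lower bounds that match it.

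## 2 Problem Formulation

Vectors are written in bold, $\mathbf e_k$ is the $k$th unit vector, $[m]=\{1,\dots,m\}$, and $\log$ is to base 2. Inputs are rational. Upper bounds on running time omit a factor polynomial in the largest bit length of an input number. We use the fact that linear and convex quadratic programs can be solved exactly in polynomial time [13].

**Definition 1 (Fitting).** Matrices $A_1,\dots,A_m$ *fit* the data $\{(\mathbf x_i,\mathbf x_i')\}_{i=1}^N$ with error bound $\tau$ and tolerance $\epsilon$ if
$$(\forall i\in[N])\ (\exists j\in[m])\quad \|\mathbf x_i'-A_j\mathbf x_i\|_\infty\le\epsilon\|\mathbf x_i\|_\infty+\tau .$$
They have *magnitude bound* $\gamma$ if all their entries lie in $[-\gamma,\gamma]$.

### 2.1 Identification with a Tolerance Gap

The problem SLS-ID-GAP of [5] is the following.

**Inputs:** The data, a number of modes $m\ge2$, an error bound $\tau>0$, tolerances $\epsilon_2>\epsilon_1\ge0$, and $\gamma>\epsilon_{\mathsf{gap}}:=\epsilon_2-\epsilon_1$.

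**Output:** Either FEASIBLE, with a fit of tolerance $\epsilon_2$ and magnitude bound $\gamma$, or INFEASIBLE. The second answer is allowed only if there is no fit of tolerance $\epsilon_1$ and magnitude bound $\gamma-\epsilon_{\mathsf{gap}}$.

A point with $\mathbf x_i=\mathbf 0$ is fitted by every matrix or by none, so we assume that there are no such points. Define
$$\Delta=\frac{2n\gamma}{\epsilon_{\mathsf{gap}}},\qquad \kappa=\max_{i\in[N]}\frac{\epsilon_1\|\mathbf x_i\|_\infty+\tau}{\epsilon_{\mathsf{gap}}\|\mathbf x_i\|_\infty}.$$
For affine systems, modeled by appending a coordinate equal to 1, we have $\kappa\le(\epsilon_1+\tau)/\epsilon_{\mathsf{gap}}$.

Our main result holds for all inputs.

**Theorem 1.** *SLS-ID-GAP can be solved deterministically in time $O(Nn\log\Delta)+\Delta^{O(mn\nu)}$, where $\nu=\min\{n,(1+n\kappa^2)\log m\}$.*

For data sets of moderate size, $\Delta$ can be removed from the bound.

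**Theorem 2.** *SLS-ID-GAP can be solved deterministically in time $N^{2mn+1}(1+\kappa^2)^{O(mn^2\log m)}\,\mathsf{poly}(m,n)$.*

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $M$ variables cannot be decided in time $O(2^{cM})$. Let $|I|$ be the bit size of an instance. Call an instance *small* if $N\le n^5$ and $\Delta\le n^5$.

**Theorem 3.** *Assume ETH. The following hold for every fixed $m\ge2$, with constants $c,\kappa_0,n_0$ that do not depend on $m$.*

*(a) For each rational $\theta\in(0,1/2]$ there is $c>0$ such that small instances with $\kappa\le n^{-\theta}$ cannot be solved in time $2^{cmn^{2-2\theta}}|I|^{O(1)}$.*

*(b) There are $c,\kappa_0>0$ such that, for every fixed $\bar\kappa\ge\kappa_0$, small instances with $\kappa\le\bar\kappa$ cannot be solved in time $\bar\kappa^{cmn^2}|I|^{O(1)}$.*

*(c) There are $c,n_0>0$ such that, for every fixed $n\ge n_0$, SLS-ID-GAP cannot be solved in time $O\big((\Delta|I|)^{cmn^2}\big)$.*

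Part (c) matches the worst case of Theorem 1. For fixed $m$, Theorem 2 and parts (a) and (b) determine the complexity of small instances. It is $2^{\Theta(n^{2-2\theta})}$ in case (a) when $\theta<1/2$, and $\bar\kappa^{\Theta(n^2)}$ in case (b).

### 2.2 Normalizing the Data

A *sample* is a triple $(\mathbf z,\mathbf y,r)$ with $\|\mathbf z\|_\infty\le1$ and $0<r\le\kappa$. A matrix $B$ *fits it with slack $s$* if $\|\mathbf y-B\mathbf z\|_\infty\le r+s$. For $\Gamma\ge1$, let $\mathcal B=[-\Gamma,\Gamma]^{n\times n}$ and $\Delta=2n\Gamma$. An *$s$-cover* of a set of samples is a tuple in $\mathcal B^m$ such that each sample is fitted with slack $s$ by some member.

Our algorithms solve the following *normalized problem*: find a 1-cover, or correctly report that no 0-cover exists. SLS-ID-GAP reduces to it, with the same $\kappa$ and $\Delta$, by setting
$$B_j=\frac{A_j}{\epsilon_{\mathsf{gap}}},\quad \Gamma=\frac{\gamma}{\epsilon_{\mathsf{gap}}},\quad 
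(\mathbf z_i,\mathbf y_i,r_i)=\frac{(\epsilon_{\mathsf{gap}}\mathbf x_i,\ \mathbf x_i',\ \epsilon_1\|\mathbf x_i\|_\infty+\tau)}{\epsilon_{\mathsf{gap}}\|\mathbf x_i\|_\infty}.$$

**Lemma 1.** *In one pass and time $O(Nn\log\Delta)$, one can select $\Delta^{O(n)}$ samples such that every $\frac12$-cover of the selected samples is a 1-cover of all samples.*

*Proof.* Let $\mathsf{clip}$ truncate a number to $[-n\Gamma-2,\,n\Gamma+2]$. For $B\in\mathcal B$ we have $\|B\mathbf z\|_\infty\le n\Gamma$. So, for $0\le s\le1$, fitting with slack $s$ is equivalent to
$$\mathsf{clip}(y_k-r)-s\le(B\mathbf z)_k\le\mathsf{clip}(y_k+r)+s\qquad(k\in[n]).$$
The *key* of a sample consists of the $3n$ integers $\lfloor4n\Gamma z_k\rfloor$ and $\lfloor4\,\mathsf{clip}(y_k\pm r)\rfloor$, each of magnitude $O(\Delta)$. Keep one sample per key, using a binary trie. For two samples with the same key, the values $(B\mathbf z)_k$ differ by at most $1/4$, and so do the clipped endpoints. Slack $1/2$ for one therefore gives slack 1 for the other. □

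## 3 Tree-Based Exploration with a Shared Ellipsoid

We first describe the tree and show that it does not lose a solution. We then bound its depth.

For positive definite $H\in\mathbb R^{n\times n}$, let $\|M\|_H^2=\operatorname{tr}(MHM^\top)$. We use three standard facts. The Cauchy–Schwarz inequality, applied to each row, gives
$$\|M\mathbf z\|_2^2\le(\mathbf z^\top H^{-1}\mathbf z)\,\|M\|_H^2. \tag{1}$$
If $B'$ is the $\|\cdot\|_H$-projection of $B$ onto a closed convex set containing $B^*$, then
$$\|B'-B^*\|_H^2\le\|B-B^*\|_H^2-\|B-B'\|_H^2. \tag{2}$$
Finally, for real $\lambda$,
$$\det(H+\lambda\mathbf z\mathbf z^\top)=(1+\lambda\,\mathbf z^\top H^{-1}\mathbf z)\det H. \tag{3}$$

To control bit lengths, let $\mathsf{round}(B,H,\delta)$ round each entry of $B$ toward zero to a multiple of $2^{-p}$, where $p\ge0$ is the least integer with $n^24^{-p}\operatorname{tr}H\le\delta^2$. This preserves membership in $\mathcal B$ and moves $B$ by at most $\delta$ in $\|\cdot\|_H$.

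For each mode $j$, a node of the tree stores:

1. a candidate matrix $B_j\in\mathcal B$;
2. a positive definite matrix $H_j$, shared by all rows of the mode;
3. the number $t_j$ of updates made to the mode.

**Root Node:** For every $j$, set $B_j=0$, $H_j=(n\Gamma)^{-2}I$ and $t_j=0$.

### 3.1 Expanding a Node

Let $\sigma=1+16n\kappa^2$. The search expands nodes by Algorithm 1 until a cover is returned. If it runs out of nodes, it reports that no 0-cover exists.

**Algorithm 1: Expanding a node.**

1. If $(B_1,\dots,B_m)$ is a $\frac12$-cover, return it.
2. Pick a sample $(\mathbf z,\mathbf y,r)$ that no $B_j$ fits with slack $\frac12$. Let $P=\{B\in\mathcal B:\|\mathbf y-B\mathbf z\|_\infty\le r\}$. If $P$ is empty, the node has no children.
3. Otherwise, for each $j\in[m]$ with $\ell:=\mathbf z^\top H_j^{-1}\mathbf z>1/16$:
   - Let $B'$ be the $\|\cdot\|_{H_j}$-projection of $B_j$ onto $P$.
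   - Let $\lambda$ be the integer power of two with $\frac1{2\sigma\ell}<\lambda\le\frac1{\sigma\ell}$.
   - Set $\hat H=H_j+\lambda\mathbf z\mathbf z^\top$ and $\hat B=\mathsf{round}(B',\hat H,2^{-t_j-1})$.
   - Create a child in which $(B_j,H_j,t_j)$ is replaced by $(\hat B,\hat H,t_j+1)$.

Suppose that $(B_1^*,\dots,B_m^*)$ is a 0-cover. Call a node *good* if $\|B_j-B_j^*\|_{H_j}\le2-2^{-t_j}$ for all $j$.

**Lemma 2.** *The root is good. A good node either returns a $\frac12$-cover or has a good child.*

*Proof.* At the root, $\|B_j^*\|_{H_j}^2\le n^2\Gamma^2/(n\Gamma)^2=1$.

Consider a good node that reaches step 2. Choose $j$ with $B_j^*\in P$, and drop the index $j$. Let $B'$ be the projection of $B$ onto $P$. Since $B'$ fits the sample with slack 0 and $B$ does not fit it with slack $1/2$, we have $\|(B-B')\mathbf z\|_2>1/2$. By (1), $\ell>0$ and $\|B-B'\|_H^2>1/(4\ell)$. By (2),
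$$0\le\|B'-B^*\|_H^2<\|B-B^*\|_H^2-\frac1{4\ell}.$$
As $\|B-B^*\|_H^2<4$, this gives $\ell>1/16$, so the child for mode $j$ is created.

Both $B'$ and $B^*$ lie in $P$, so $\|(B'-B^*)\mathbf z\|_2^2\le4n\kappa^2$. Hence
$$\|B'-B^*\|_{\hat H}^2=\|B'-B^*\|_H^2+\lambda\|(B'-B^*)\mathbf z\|_2^2
\le\|B-B^*\|_H^2-\frac1{4\ell}+\frac{4n\kappa^2}{\sigma\ell}\le\|B-B^*\|_H^2 .$$
After rounding, $\|\hat B-B^*\|_{\hat H}\le2-2^{-t}+2^{-t-1}=2-2^{-(t+1)}$. The other modes are unchanged. □

### 3.2 Determinant Argument

The next bound holds on every branch, whether or not a 0-cover exists.

**Lemma 3.** *At every node, $t_j\le T:=36\,\sigma n\ln\Delta$ for all $j$. Thus the depth of the tree is $O(mn(1+n\kappa^2)\log\Delta)$.*

*Proof.* By (3), each update multiplies $\det H_j$ by more than $1+\frac1{2\sigma}\ge e^{1/(3\sigma)}$. Since $\lambda<16/\sigma$ and $\|\mathbf z\|_2^2\le n$, it adds at most $16n/\sigma$ to the trace. After $t\ge1$ updates, the AM–GM inequality gives
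$$(n\Gamma)^{-2}e^{t/(3\sigma n)}\le(\det H_j)^{1/n}\le\frac{\operatorname{tr}H_j}{n}\le(n\Gamma)^{-2}+\frac{16t}{\sigma}.$$
With $u=t/(3\sigma n)$, this reads $e^u\le1+48n^3\Gamma^2u$. Since $(e^u-1)/u\ge e^{u/2}$, we get $e^{u/2}\le48n^3\Gamma^2\le\Delta^6$. So $u\le12\ln\Delta$. □

*Proof of Theorem 1.* Apply Lemma 1. It suffices to find a $\frac12$-cover of the $\Delta^{O(n)}$ selected samples whenever they have a 0-cover.

If $(1+n\kappa^2)\log m\le n$, explore the tree. It is finite by Lemma 3, so by Lemma 2 the search succeeds when a 0-cover exists. There are at most $2m^{mT}=\Delta^{O(mn\nu)}$ nodes.

Each expansion scans the selected samples and solves at most $m$ quadratic programs, which have polynomial bit size. Indeed, $\ell\le n^3\Gamma^2$, so each $\lambda$ has $O(\log(\sigma\Delta))$ bits. Each $H_j$ is a sum of at most $T+1$ terms formed from such weights and from input numbers. The entries of each $B_j$ have $O(T+\log\Delta)$ bits because of the rounding. The total time is therefore $\Delta^{O(mn\nu)}$.

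Otherwise $\nu=n$, and we test all tuples in $\mathcal B^m$ whose entries are multiples of $1/(2n)$. There are at most $(2\Delta+1)^{mn^2}$ of them. Rounding a 0-cover toward zero onto this grid changes each $(B\mathbf z)_k$ by at most $1/2$, so it gives a $\frac12$-cover. □

Relaxing $\tau$ together with $\epsilon$ gives a trade-off that does not depend on the norms of the data points.

**Corollary 1.** *Let $\gamma\ge\epsilon>0$, $\tau>0$, $\rho\ge2$ and $\Delta=2n\gamma/\epsilon$, and consider matrices with magnitude bound $\gamma$. In time*
$$O(Nn\log\Delta)+\Delta^{O(mn(1+n/\rho^2)\log m)}$$
*one can either find a fit with error bound $\rho\tau$ and tolerance $\rho\epsilon$, or rule out a fit with error bound $\tau$ and tolerance $\epsilon$.*

*Proof.* Let $s_i=(\rho-1)(\epsilon\|\mathbf x_i\|_\infty+\tau)$. Solve the normalized problem with $B_j=A_j/\epsilon$, $\Gamma=\gamma/\epsilon$ and samples $(\epsilon\mathbf x_i/s_i,\ \mathbf x_i'/s_i,\ 1/(\rho-1))$. Here $\kappa\le2/\rho$. □

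### 3.3 Fine-Grained Analysis

The factor $\log\Delta$ in Lemma 3 is the cost of learning $H_j$. To prove Theorem 2, we guess $H_j$ from the data instead. The next lemma is a standard volumetric-spanner argument (cf. [7]).

**Lemma 4.** *Let $Z\subset\mathbb R^n$ be finite and nonempty, and let $\mu>0$. There is a list $S$ of $2n$ elements of $Z$, with repetition allowed, such that $H=\mu I+\sum_{\mathbf v\in S}\mathbf v\mathbf v^\top$ satisfies $\mathbf z^\top H^{-1}\mathbf z<1$ for all $\mathbf z\in Z$.*

*Proof.* Choose $S$ to maximize $\det H$. Append $\mathbf z\in Z$ to the list, and let $H_+=H+\mathbf z\mathbf z^\top$. The $2n+1$ numbers $\mathbf v^\top H_+^{-1}\mathbf v$ sum to at most $n$, so one is below $1/2$. By (3), deleting that element leaves a list with determinant greater than $\frac12(1+\mathbf z^\top H^{-1}\mathbf z)\det H$. Maximality gives the claim. □

*Proof of Theorem 2.* Let $q=\lceil2\kappa\rceil$, $\omega=2\kappa/q\le1$ and $\mu=(\omega/(2n\Gamma))^2$. Enumerate all ways to choose, for each mode $j$:

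- a list $S_j$ of $2n$ samples;
- for each sample in $S_j$ and each $k\in[n]$, one of the $q$ equal closed subintervals of $[y_k-r,y_k+r]$.

There are $N^{2mn}q^{2mn^2}$ choices. For each, use linear programming to find matrices $B_j\in\mathcal B$ with every $(B_j\mathbf z)_k$ in its chosen subinterval. Discard the choice if there are none. Set $H_j=\mu I+\sum_{S_j}\mathbf z\mathbf z^\top$.

From this root, explore a tree to depth $\lfloor6mn^2\omega^2\rfloor$, keeping each $H_j$ fixed. A node that is a 1-cover is returned. Any other node picks a sample that is not fitted with slack 1 and defines $P$ as in Algorithm 1. If $P\neq\emptyset$, its $j$th child replaces $B_j$ by $\mathsf{round}(B',H_j,1/(10n))$, where $B'$ is the $\|\cdot\|_{H_j}$-projection of $B_j$ onto $P$.

Suppose that $(B_j^*)$ is a 0-cover. After replacing unused modes by copies of used ones, each $B_j^*$ fits some sample with slack 0. Take $S_j$ from Lemma 4, applied to the samples that $B_j^*$ fits with slack 0, and take subintervals containing the values $(B_j^*\mathbf z)_k$. At the corresponding root,
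$$\|B_j-B_j^*\|_{H_j}^2\le4n^2\Gamma^2\mu+2n^2\omega^2\le3n^2\omega^2 .$$

Follow a branch that always updates a mode with $B_j^*\in P$. By (1), (2) and Lemma 4, the projection lowers $\|B_j-B_j^*\|_{H_j}^2$ by more than 1. The distance is at most $2n$, so rounding raises its square by at most $\frac25+\frac1{100}<\frac12$. Each mode is therefore updated at most $6n^2\omega^2$ times, and the branch reaches a 1-cover within the depth limit.

The total time is $N^{2mn+1}q^{2mn^2}m^{6mn^2\omega^2}\mathsf{poly}(m,n)$. If $\kappa\le1/2$, then $q=1$ and $\omega^2=4\kappa^2$. If $\kappa>1/2$, then $q\le2\kappa+1$ and $\omega\le1$. In both cases $\log q+\omega^2=O(\log(1+\kappa^2))$. □

## 4 Lower Bounds

We use the following consequence of Impagliazzo, Paturi and Zane [12]. Under ETH there is $c_0>0$ such that none of these problems can be decided in time $O(2^{c_0M})$:

- 3-SAT with $M$ clauses;
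- 3-colorability with $M$ vertices;
- not-all-equal 3-SAT (NAE-3-SAT) with $M$ clauses.

The third follows from the first by the usual replacement of $a\vee b\vee c$ with $\mathrm{NAE}(a,b,t)\wedge\mathrm{NAE}(\neg t,c,f)$, where $t$ is fresh and $f$ is common to all clauses.

### 4.1 Addressing the Modes

Both reductions need to restrict a data point to one or two named modes.

**Definition 2 (Addressed System).** An *addressed system* has an integer size $U\ge1$, a radius $r\in(0,U]$, and unknown matrices $C_1,\dots,C_m\in\mathbb R^{(n-1)\times(n-2)}$. It consists of *tests* $(J,\mathbf w,\mathbf y)$, where $J\subseteq[m]$ has one or two elements and $\|\mathbf w\|_\infty\le U$. A test is *passed with slack $s$* if $\|\mathbf y-C_j\mathbf w\|_\infty\le r+s$ for some $j\in J$. A *strong solution* has entries in $[-U,U]$ and passes all tests with slack 0. A *weak solution* has arbitrary entries and passes all tests with slack 5.

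**Lemma 5.** *From an addressed system one can construct, in polynomial time, an SLS-ID-GAP instance with $\kappa\le r$ and $\Delta=120m^2n^2U^2$. It has one data point per test and $3m$ further points. If a strong solution exists, the answer must be FEASIBLE. If the answer is FEASIBLE, a weak solution exists.*

*Proof.* Let $W=20nU^2$, $\Gamma=3m^2W$ and $\xi=1/(6m^2nU)$. Take $\epsilon_1=0$, $\epsilon_2=\tau=1$ and $\gamma=\Gamma$. A sample $(\mathbf z,\mathbf y,r')$ with $\|\mathbf z\|_\infty=1$ is then the normalized form of the data point $(\mathbf z/r',\mathbf y/r')$, so it suffices to list samples.

With $r_0=\min\{r,1\}$, include for each $j\in[m]$ the three *anchors*
$$(\mathbf e_1,\ 2mjW\mathbf e_1,\ r_0),\qquad(\mathbf e_2,\ j^2W\mathbf e_1,\ r_0),\qquad(\mathbf e_1+\mathbf e_2,\ (2mj+j^2)W\mathbf e_1,\ r_0).$$
For each test $(\{j,j'\},\mathbf w,\mathbf y)$, where possibly $j=j'$, include the sample
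$$\Big(\big(-\tfrac{j+j'}{2m},\ 1,\ \xi\mathbf w\big),\ \big(-jj'W,\ \mathbf y\big),\ r\Big).$$

Given a strong solution, set
$$B_i=\begin{pmatrix}2miW&i^2W&\mathbf 0^\top\\ \mathbf 0&\mathbf 0&C_i/\xi\end{pmatrix}. \tag{4}$$
All entries have magnitude at most $2m^2W\le\Gamma-1$, and the anchors are fitted exactly. On a test sample, the prediction of $B_i$ minus the target is $\big(W(i-j)(i-j'),\ C_i\mathbf w-\mathbf y\big)$. So (4) is a 0-cover with magnitude bound $\Gamma-1$, and INFEASIBLE is not allowed.

Conversely, let $(B_i)$ be a 1-cover. Anchors with the same $\mathbf z$ have targets at least $W>4$ apart. So each mode fits exactly one anchor of each type, with error at most 2. Number the modes by their anchors of the first type, and let the permutations $\pi,\pi'$ give their anchors of the other two types. Since $W>6$, linearity gives
$$2mi+\pi(i)^2=2m\pi'(i)+\pi'(i)^2\qquad(i\in[m]).$$
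The mode with $\pi'(i)=m$ must have $i=\pi(i)=m$. Removing it and continuing downward shows that $\pi$ is the identity. Hence the first two columns of $B_i$ are entrywise within 2 of those in (4).

Now take a test sample and a mode $i\notin\{j,j'\}$. The first coordinate of its residual has magnitude at least
$$W-4-n\Gamma\xi U=W/2-4>r+1 .$$
So the sample is fitted by mode $j$ or mode $j'$. Let $C_i$ be $\xi$ times the lower right block of $B_i$. The first two columns contribute at most 4 to each remaining coordinate, so $(C_i)$ passes the test with slack 5. □

### 4.2 Low Noise

At low noise, a test constrains every row tightly. We therefore need vectors that read a bit from one row and give almost zero on all the others.

**Lemma 6.** *Let $F_1,\dots,F_R\subseteq[b]$, with $R\le n-1$, be sets of size $q$ whose pairwise intersections have size at most $d$. Let $K=\lfloor(n-2)/(15b)\rfloor$, and let $r\in(0,1]$ satisfy $r\ge75d/q$. An NAE-3-SAT formula with at most $\lfloor m/2\rfloor RK$ clauses can be turned, in polynomial time, into an addressed system with radius $r$, size $U=25$ and $O(mn^2)$ tests. The system has a strong solution if the formula is satisfiable, and no weak solution otherwise.*

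*Proof.* **Storing bits.** Form $\lfloor m/2\rfloor$ disjoint pairs of modes $(p^+,p^-)$ and $15K$ disjoint blocks of $b$ columns. A *position* $v=(k,\beta)$ consists of a row $k\in[R]$ and a block $\beta$. Let $\mathbf w_v$ be the indicator vector of $F_k$ inside block $\beta$, and write $\mathbf e_v=\mathbf e_k$.

Given signs $s_{p,v}\in\{\pm1\}$, let row $k\in[R]$ of $C_{p^\pm}$ be $\pm\frac{25}q\sum_\beta s_{p,(k,\beta)}\mathbf w_{(k,\beta)}^\top$. All other rows and modes are zero. Then
$$\|C_{p^\pm}\mathbf w_v\mp25s_{p,v}\mathbf e_v\|_\infty\le25d/q\le r/3. \tag{5}$$

**Tests.** Each test vector will be a signed sum of at most three vectors $\mathbf w_v$. The *ideal residual* of a mode is obtained by replacing each $C_{p^\pm}\mathbf w_v$ with $\pm25s_{p,v}\mathbf e_v$. It lies in $25\mathbb Z^{n-1}$. Call a test *true* for the signs $s$ if the ideal residual vanishes for one of its modes. We use three kinds of tests.

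1. The two tests $(\{p^+,p'^-\},\ \mathbf w_v,\ \pm25\mathbf e_v)$. Both are true iff $s_{p,v}=s_{p',v}$.
2. For a sign $\varsigma$, the test $(\{p^+,p^-\},\ \mathbf w_v+\varsigma\mathbf w_{v'},\ 25(\mathbf e_v+\mathbf e_{v'}))$. It is true iff $s_{p,v}=\varsigma s_{p,v'}$.
3. For three positions in row $k$, the test $(\{p^+,p^-\},\ \mathbf w_{v_1}+\mathbf w_{v_2}+\mathbf w_{v_3},\ 25\mathbf e_k)$. It is true iff $s_{p,v_1},s_{p,v_2},s_{p,v_3}$ are not all equal.

If all tests are true for $s$, then (5) gives a strong solution.

We always include the tests of kind 1 with $p'=p$, for every $p$ and $v$. In a weak solution, the two tests for $(p,v)$ are passed by different modes, since $r+5\le6$. This defines signs $s_{p,v}$ for which the left side of (5) is at most 6. A mode that passes a test then has an ideal residual of norm at most $6+3\cdot6<25$, so that residual is zero. Thus a weak solution yields signs for which all tests are true.

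**Encoding the formula.** Give each clause three positions of its own, in one row of one pair, within the first $3K$ blocks. Each pair has room for $RK$ clauses. The three signs represent the values of the clause's literals, and a test of kind 3 enforces the clause.

For each variable, join consecutive occurrences by a *link*. A link is an equation $s_{p,v}=\varsigma s_{p',v'}$, where $\varsigma$ records the relative polarity. At most $6RK$ links touch any pair, so a link shares a pair with fewer than $12RK$ other links. The last $12K$ blocks contain $12RK$ positions. We can therefore greedily give each link a position $v''$ in these blocks, so that links sharing a pair get different positions. Enforce the link by the equations
$$s_{p,v}=s_{p,v''},\qquad s_{p,v''}=s_{p',v''},\qquad s_{p',v''}=\varsigma s_{p',v'},$$
using tests of kinds 2, 1 and 2. Signs making all tests true exist iff the formula is satisfiable. □

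*Proof of Theorem 3(a).* For $\theta<1/2$, let $d=\lceil1/\theta\rceil$ and $r=1/\lceil n^\theta\rceil$, and pick a prime $q\in[75d/r,\,150d/r]$. The graphs of the polynomials of degree at most $d$ over $\mathbb F_q$ are $q^{d+1}\ge n$ subsets of $\mathbb F_q^2$. They have size $q$ and pairwise intersections of size at most $d$. Use $R=n-1$ of them, with $b=q^2=O(n^{2\theta})$. For $\theta=1/2$, use $R=b=q=1$, $d=0$ and $r=1/n$.

In both cases, for large $n$, Lemma 6 accommodates $c_\theta mn^{2-2\theta}$ clauses, where $c_\theta>0$ depends only on $\theta$. Given a formula with $M$ clauses, take the least $n$ with $c_\theta mn^{2-2\theta}\ge M$. For large $M$ we have $c_\theta mn^{2-2\theta}\le2M$, and Lemma 5 produces a small instance with $\kappa\le n^{-\theta}$. An algorithm as in (a) would decide the formula in time $2^{2cM/c_\theta}M^{O(1)}$. This contradicts ETH when $c<c_0c_\theta/2$. □

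### 4.3 High Noise

With a large radius, a test can impose a one-sided inequality on chosen rows and ignore the others. We use this to store many bits in two entries, as a point on a parabola. For $n\ge8$, let
$$Q=\Big\lfloor\frac m2\Big\rfloor\Big\lfloor\frac{n-1}2\Big\rfloor\Big\lfloor\frac{n-4}4\Big\rfloor\ \ge\ \frac m3\cdot\frac{3n}8\cdot\frac n{11}=\frac{mn^2}{88}.$$

**Lemma 7.** *Let $g\ge1$ be an integer and $L=3^g$. A graph with at most $Qg$ vertices can be turned, in time $(mnL)^{O(1)}$, into an addressed system with $r=U=1800L^7$ and $O(Q^2L^2)$ tests. The system has a strong solution if the graph is 3-colorable, and no weak solution otherwise.*

*Proof.* Let $G=225L^3$ and $\eta=1/(5L)$, so that $r=8L^4G$.

**Layout.** Form disjoint *left* and *right* sides. Each side has $\lfloor m/2\rfloor$ modes, $\lfloor(n-1)/2\rfloor$ rows, one *constant column*, and $\lfloor(n-4)/4\rfloor$ pairs of further columns. A *cell* is the pair of entries given by a mode, a row and a column pair of the same side. Denote the left cells by $(t_v,u_v)$ and the right cells by $(t_v',u_v')$, for $v\in[Q]$.

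For $s_1,\dots,s_Q\in[L]$, the *intended matrices* have $(t_v,u_v)=(t_v',u_v')=(s_v,s_v^2)$. Each mode has 1 in the constant column of its side, on the rows of its side. All other entries are 0.

**Bounding entries.** Let $0\le\alpha\le\beta\le L^2$, and consider the two tests
$$(\{j\},\ G\mathbf e_l,\ (G\alpha+r)\mathbf e_k),\qquad(\{j\},\ G\mathbf e_l,\ (G\beta-r)\mathbf e_k).$$
Intended matrices pass them with slack 0 if $(C_j)_{kl}\in[\alpha,\beta]$. In a weak solution, they force this entry into $[\alpha-5/G,\ \beta+5/G]$. We include them for each entry outside the cells, with $\alpha=\beta$ equal to its intended value. We also include them for each $t_v$ and $t_v'$, with $[\alpha,\beta]=[1,L]$.

**Disjunctions.** Let $\phi$ be an affine function of a left cell in mode $j$ and row $k$. Let $\psi$ be an affine function of a right cell in mode $j'$ and row $k'$. Assume that the absolute values of the three coefficients of each function sum to at most $4L^2$. Let $\mathbf w_\phi$ carry the coefficients of $\phi$ on its cell's columns and the left constant column, and define $\mathbf w_\psi$ likewise. We represent "$\phi\ge0$ or $\psi\ge0$" by the test
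$$(\{j,j'\},\ G(\mathbf w_\phi+\mathbf w_\psi),\ r(\mathbf e_k+\mathbf e_{k'})).$$

For intended matrices, every output on this test vector has magnitude at most $r$. Mode $j$ outputs $G\phi$ in row $k$ and 0 in row $k'$, so it passes with slack 0 if $\phi\ge0$. Similarly, mode $j'$ passes if $\psi\ge0$.

If mode $j$ passes in a weak solution, its output in row $k$ is at least $-5$. By the entry bounds, this output is within $40L^2$ of $G\phi$. So $\phi\ge-45L^2/G=-\eta$. By symmetry, every weak solution satisfies
$$\phi\ge-\eta\quad\text{or}\quad\psi\ge-\eta. \tag{6}$$

**Forcing integer values.** For each $v\in[Q]$ and $s\in\{0,\dots,L\}$, include the four disjunctions
$$\begin{aligned}
&t_v\le s\ \vee\ t_v'\ge s+1, &\qquad& t_v\ge s+1\ \vee\ t_v'\le s,\\
&u_v\le s^2\ \vee\ t_v'\ge s+1, && t_v\ge s+1\ \vee\ u_v'\le s^2 .
\end{aligned}$$
Intended matrices satisfy them.

In a weak solution, define $s_v=\lfloor\max\{t_v,t_v'\}+\eta\rfloor$, which lies in $[L]$ by the entry bounds. Both $t_v$ and $t_v'$ are below $s_v+1-\eta$. By (6) with $s=s_v$, we get $t_v,t_v'\le s_v+\eta$ and $u_v,u_v'\le s_v^2+\eta$. One of $t_v,t_v'$ is at least $s_v-\eta>s_v-1+\eta$. By (6) with $s=s_v-1$, the other is also at least $s_v-\eta$. Consequently
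$$u_v-2s_vt_v+s_v^2\le(2L+1)\eta<1-\eta, \tag{7}$$
and the same holds for $(t_v',u_v')$.

**Encoding the graph.** Pad the graph with isolated vertices and split it into $Q$ groups of $g$ vertices. Identify the colorings of each group with $[L]$. Say that $(v,a)$ *conflicts* with $(v',a')$ if some edge from group $v$ to group $v'$ is monochromatic under the colorings $a$ and $a'$. When $v=v'$, consider only $a=a'$. For each conflict, include
$$u_v-2at_v+a^2\ge1\quad\vee\quad u_{v'}'-2a't_{v'}'+a'^2\ge1 .$$
For intended matrices the left sides are $(s_v-a)^2$ and $(s_{v'}-a')^2$, so a proper coloring gives a strong solution. In a weak solution, (6) and (7) exclude having both $s_v=a$ and $s_{v'}=a'$. So $(s_v)$ is a proper coloring. □

*Proof of Theorem 3(b).* Let $\kappa_0=1800\cdot3^7$, and let $g\ge1$ be the largest integer with $1800\cdot3^{7g}\le\bar\kappa$. Then $\bar\kappa\le3^{21g}$. Given a graph with $M$ vertices, take the least $n\ge8$ with $mn^2g\ge88M$. For large $M$ we have $mn^2g\le176M$, and Lemmas 7 and 5 produce a small instance with $\kappa\le\bar\kappa$. An algorithm as in (b) would decide 3-colorability in time $3^{3696cM}M^{O(1)}$. This contradicts ETH for small $c$. □

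*Proof of Theorem 3(c).* Fix $m$ and $n\ge8$. Given a graph with $M$ vertices, take $g=\lceil M/Q\rceil$, so that $L\le3\cdot3^{M/Q}$. In Lemmas 7 and 5, the construction time, $\Delta$ and $|I|$ are all $O(L^C)$. Here $C$ is an absolute constant, and the hidden factor depends on $m$ and $n$. Since $mn^2\le88Q$, an algorithm as in (c) would decide 3-colorability in time $O(3^{CM/Q}+3^{176CcM})$. This contradicts ETH when $n_0$ is large and $c$ is small. □

## 5 Conclusions: Limitations and Future Work

The exponent for identification with a tolerance gap falls from cubic in the dimension to between linear and quadratic, according to the noise-to-gap ratio. Under ETH, the power of $n$ is optimal throughout this range, and the worst-case exponent is optimal up to a constant factor.

Three limitations remain.

(a) At low noise, the exponent of Theorem 1 exceeds the lower bound by a factor of order $\log m\log\Delta$. Theorem 2 removes $\log\Delta$ but is not linear in $N$. We do not know whether one algorithm can achieve both.

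(b) For constant $\kappa<\kappa_0$ and fixed $m$, our lower bounds exclude time $2^{O(n^{2-\delta})}$ for every $\delta>0$, but not time $2^{o(n^2)}$.

(c) The results are theoretical. We have not optimized the constants or evaluated the algorithms on data.
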